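# The Depth of the Pieces Needed to Identify and to Separate Tree Languages

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation and Definitions
3. Identification of Piecewise Testable Tree Languages
   - 3.1 Stable Contexts
   - 3.2 Stable Trees
4. Separation of Regular Tree Languages
   - 4.1 Lower Bound
   - 4.2 Upper Bound
5. Conclusions and Future Work

References

## 1 Introduction

Many inference methods in syntactic pattern recognition describe an object by the small patterns that occur in it. A parameter $k$ bounds the patterns, and it must be chosen before the sample is read. If it is too small, no amount of data will keep different classes of objects apart.

For strings, scattered subwords lead to the piecewise testable languages of Simon [11], which can be inferred from positive data once $k$ is given [10]. López, Ruiz and García [6] extended this approach to trees. Their parameter bounds the *depth* of the embedded patterns, here called pieces, and their algorithm identifies the $k$-piecewise testable tree languages ($k$-PTTL) in the limit. They do not discuss which $k$ a given task requires.

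For strings there are good answers. Klíma and Polák [5] proved that, for a piecewise testable language, the length of the longest simple path in the minimal automaton is a sufficient value of $k$ (see also [7]). Place, van Rooijen and Zeitoun [9] bounded the $k$ needed to separate two regular languages. For trees, piecewise testability was also studied by Piirainen [8]. Bojańczyk, Segoufin and Straubing [1] characterized it for unranked forests, and Goubault-Larrecq and Schmitz [3] proved that separability is decidable for ranked trees. To our knowledge, none of these works on trees gives an elementary bound on $k$.

We ask how deep the pieces have to be. The answer differs sharply between two tasks.

- **Identification needs only quadratic depth.** A piecewise testable tree language accepted by a complete deterministic automaton with $n$ states is a $3n(n-1)$-PTTL, whatever the alphabet.
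- **Separation needs exponential depth.** There are a fixed regular language $N$ and deterministic automata with $O(n)$ states whose languages can be separated from $N$ by a $k$-PTTL, but only with $k\ge 2^n-2$. Singly exponential depth always suffices when a separator exists, even for nondeterministic automata.

The contrast depends on measuring pieces by depth, as in [6]. If they are measured by their number of nodes, identification is already exponential (Example 3.9).

Several ideas are borrowed from the string case. Cutting at a letter that is not a loop and then using confluence comes from [5]. Ascending chains as obstacles to separation appear in [2], and quadruples of states as summaries of two runs appear in [9]. Recursively doubled words give exponential lower bounds on other quantities in [4, 7].

Section 2 fixes the notation. Section 3 proves the quadratic bound and Section 4 the two exponential bounds. Section 5 lists the gaps that remain.

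## 2 Notation and Definitions

Let $V$ be a finite ranked alphabet and $V^T$ the set of trees over it. A leaf has depth $0$.

A *context* is a tree with exactly one leaf labelled by a new symbol $\square$. We write $C[t]$ and $CC'$ for substitution at that leaf. A *letter* is a context in which $\square$ is a child of the root, and the other children of the root are its *side trees*. Every context is a unique product $c_\ell\cdots c_1$ of letters, of which $c_1$ is the *lowest*.

A tree $x$ is a *piece* of $t$, written $x\preceq t$, if $t$ results from inserting a context, possibly $\square$, above each node of $x$. Inductively,
$$\sigma(x_1,\dots,x_m)\preceq C[\sigma(t_1,\dots,t_m)]\quad\text{whenever } m\ge0 \text{ and } x_a\preceq t_a \text{ for all } a.$$
In this situation we say that $\sigma(t_1,\dots,t_m)$ *covers* $\sigma(x_1,\dots,x_m)$. Both notions extend to contexts, with $\square$ treated as a constant. The relation $\preceq$ is a partial order compatible with substitution. The definition gives two factorization properties:

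1.- $t\succeq X[y]$ if and only if $t=C[\bar y]$, where $C\succeq X$ and $\bar y$ covers $y$.

2.- For a letter $c$, $C\succeq YcX$ if and only if $C=C_2\bar cC_1$, where $C_2\succeq Y$, $\bar c$ covers $c$ and $C_1\succeq X$.

A *family* is a nonempty set of trees, or of contexts, that is closed under taking pieces.

We write $s\equiv_k t$ if $s$ and $t$ have the same pieces of depth at most $k$. This is a congruence of finite index. A $k$-PTTL is a union of its classes, and a language is *piecewise testable* if it is a $k$-PTTL for some $k$. In an infinite chain $t_0\preceq t_1\preceq\cdots$ the sets of pieces grow, so all but finitely many terms are $\equiv_k$-equivalent.

In [6] a pattern may also stop at an inner node. One more level completes such a pattern to a piece, so the $k$-th relation of [6] lies between our $\equiv_{k+1}$ and $\equiv_k$. The examples in [6] have a single inner label and keep each node together with its leaf children. This amounts to using $\preceq$ over the alphabet of such forks.

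We use bottom-up tree automata. A context *takes $p$ to $p'$* if it has a run with state $p$ at $\square$ and state $p'$ at the root.

**Lemma 2.1** *Consider a possibly nondeterministic automaton with $n$ states. A tree that reaches a state has a piece of depth less than $n$ that reaches the same state. A context that takes $p$ to $p'$ has a piece of depth at most $2n-2$ that does so too.*

*Proof.* While a state repeats along a branch of the run, remove the part between the two occurrences. For a context, do this on the branch of $\square$ and then inside each side tree. ∎

**Lemma 2.2** *If $x,y\preceq t$, there is $z\preceq t$ with $x,y\preceq z$ and $depth(z)\le depth(x)+depth(y)+1$. The same holds for contexts.*

*Proof.* We use induction on $t=\sigma(t_1,\dots,t_m)$. If $x$ and $y$ are pieces of the same $t_a$, apply the hypothesis to $t_a$.

Otherwise, each of $x,y$ either lies in one child of $t$ or has its own children in the corresponding children of $t$. Let $z_a\preceq t_a$ be a leaf if $t_a$ receives no tree, the received tree if it receives one, and the tree given by the hypothesis if it receives two. In the last case at least one of the two is a child of $x$ or of $y$. So $depth(z_a)\le depth(x)+depth(y)$ in all cases, and we take $z=\sigma(z_1,\dots,z_m)$. ∎

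## 3 Identification of Piecewise Testable Tree Languages

In this section $L$ is piecewise testable and its minimal complete deterministic automaton has $n$ states. We write $\delta(t)$ for the state of a tree and $C(q)$ for the action of a context. A context *fixes* $q$ if $C(q)=q$, and *moves* $q$ otherwise. The states $C(q)$ are *reachable* from $q$.

**Lemma 3.1** *The automaton has the following properties.*

1.- *Reachability is a partial order.*

2.- *If $C$ fixes $q$ and $C'\preceq C$, then $C'$ fixes $q$.*

3.- *If $C$ fixes $\delta(t)$, $t\preceq C[s]$ and $s\preceq C[t]$, then $\delta(t)$ is reachable from $\delta(s)$.*

*Proof.* Some congruence $\equiv_k$ saturates $L$. By minimality, $\equiv_k$-equivalent trees have the same state, so $\delta$ is eventually constant on every infinite ascending chain.

For 1, suppose that $C(p)=q$, $C'(q)=p$ and $\delta(t)=p$, and use the chain $t,\ C[t],\ C'C[t],\ CC'C[t],\dots$

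For 2, let $\delta(t)=q$ and use $t,\ C'[t],\ C[t],\ C'C[t],\ C^2[t],\dots$

For 3, use $t,\ C[s],\ C^2[t],\ C^3[s],\dots$ ∎

We number the states $1,\dots,n$ so that $C(q)\ge q$ always holds. A context then fixes $q$ exactly when all its letters do. Put $\delta_j(t)=\min(\delta(t),j)$.

A piece may occur on many branches of a tree, so we cannot follow one canonical occurrence as we could in a string. We work with whole families instead, and look for a single piece that determines the state of all the members containing it.

**Definition 3.2** A member $x$ of a family of trees $D$ is *$j$-stable* if $\delta_j$ is constant on $\{t\in D\mid t\succeq x\}$. A member $X$ of a family of contexts $\mathcal C$ is *$(i,r)$-stable* if $\min(C(r),i)$ is constant on $\{C\in\mathcal C\mid C\succeq X\}$.

We shall prove the following statement by induction on $j\le n$.

> $(*_j)$ Every family of trees has a $j$-stable member $x$ with $depth(x)\le n(\delta_j(x)+2j-3)$.

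Call a tree $z$ *$j$-short* if $depth(z)\le n(\delta_j(z)+2j-2)$. Every tree of depth less than $n$ is $j$-short.

**Lemma 3.3** *Assume $(*_j)$. Let $F$ be a set of $m$-tuples of trees, closed under taking pieces in each component, and let $(y_1,\dots,y_m)\in F$ have components of depth less than $n$. Then $F$ contains a tuple of $j$-short trees $z_a\succeq y_a$ with the following property: if $(\bar z_1,\dots,\bar z_m)\in F$ and $\bar z_a\succeq z_a$ for all $a$, then $\delta_j(\bar z_a)=\delta_j(z_a)$ for all $a$.*

*Proof.* For $a=1,\dots,m$ in turn, consider the nonempty set
$$G_a=\{t\succeq y_a\mid (z_1,\dots,z_{a-1},t,y_{a+1},\dots,y_m)\in F\}.$$
Apply $(*_j)$ to the family of pieces of members of $G_a$, obtaining $x_a$. Lemma 2.2 gives $z_a\in G_a$ with $z_a\succeq x_a$ and $depth(z_a)\le depth(x_a)+n$.

Both $z_a$ and any $\bar z_a$ as in the statement belong to $G_a$ and contain $x_a$. Hence $\delta_j(\bar z_a)=\delta_j(z_a)=\delta_j(x_a)$, which also shows that $z_a$ is $j$-short. ∎

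### 3.1 Stable Contexts

**Lemma 3.4** *If all the contexts of a family fix $i$, then every $(i,r)$-stable member is $(i+1,r)$-stable.*

*Proof.* It suffices to exclude two members with $C(r)=i$ and $C'(r)>i$. Take $u$ with $\delta(u)=r$, and put $t=C[u]$ and $s=C'[u]$. The context $CC'$ fixes $i$, and $t\preceq CC'[s]$ and $s\preceq CC'[t]$. Lemma 3.1(3) gives $\delta(s)\le i$, a contradiction. ∎

Fix $j<n$. Call a state $r$ *guarded* if $c(r')>j$ for every $r'$ reachable from $r$ and every letter $c$ that has a side tree of state at least $j$. States reachable from a guarded state are guarded.

When a context is read upwards from a given state, call an occurrence of a letter *active* if it is applied to a state $q\le j$ and moves $q$.

**Lemma 3.5** *Assume $(*_j)$. Let $1\le i\le j+1$ and let $r$ be guarded. Every family of contexts $\mathcal C$ has an $(i,r)$-stable member $X$ such that, when $X$ is read from $r$:*

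(a) *all the side trees of its letters are $j$-short;*

(b) *either $X=\square$ or its lowest letter is active;*

(c) *it has no $i$ consecutive inactive letters.*

*Proof.* For $i=1$ take $X=\square$. We pass from $i\le j$ to $i+1$. If $r>i$, take $X=\square$ again, so assume $r\le i$.

Call a letter *strong* if it moves $i$. By Lemma 3.1(2), a letter that covers a strong letter is strong. If no member of $\mathcal C$ has a strong letter, the induction hypothesis and Lemma 3.4 suffice. Otherwise
$$\mathcal C'=\{C\mid cC\in\mathcal C\text{ for some strong letter }c\}$$
is a family. The induction hypothesis gives an $(i,r)$-stable member $X'$ of it. Put $r'=X'(r)$, and let $S$ be the nonempty set of strong letters $c$ with $cX'\in\mathcal C$.

Shrinking side trees by Lemma 2.1 preserves the action of a letter and its membership in $S$. Whenever we pick a letter of $S$, we therefore take its side trees of depth less than $n$.

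We use the following observation in all three cases below. If $c\in S$, $C\in\mathcal C$ and $C\succeq X''cX'$, then
$$C=C_2\bar cC_1,\qquad C_2\succeq X'',\qquad \bar c\text{ covers }c,\qquad C_1\succeq X'. \tag{1}$$
Here $\bar c\in S$ and $C_1\in\mathcal C'$, and hence $\min(C_1(r),i)=\min(r',i)$.

*Case 1: $r'\ge i$.* Take $X=cX'$ with $c\in S$. In (1) we have $C_1(r)\ge i$ and $\bar c$ is strong, so $C(r)>i$. Thus $X$ is $(i+1,r)$-stable. If $X'=\square$, then $r=i$ and $c$ is active.

*Case 2: $r'<i$ and some $c\in S$ moves $r'$.* Apply Lemma 3.3 to the side trees of $c$, where $F$ consists of the tuples of side trees that keep $cX'$ in $\mathcal C$. Call the enlarged letter $c$ again. By Lemma 3.1(2), it is still strong and still moves $r'$.

The stability of $X'$ now forces $cX'\notin\mathcal C'$. So no member of the family
$$\mathcal W=\{W\mid WcX'\in\mathcal C\}$$
has a strong letter. The induction hypothesis and Lemma 3.4 give an $(i+1,c(r'))$-stable member $X''$ of $\mathcal W$. Take $X=X''cX'$.

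In (1) we have $C_1(r)=r'$ and $C_2\in\mathcal W$. By Lemma 3.3, corresponding side trees of $c$ and $\bar c$ have the same value of $\delta_j$. If one of these values is $j$, then $C(r)$ and $X(r)$ both exceed $j$, because $r$ is guarded. Otherwise $\bar c(r')=c(r')$, and the stability of $X''$ applies. In both situations $\min(C(r),i+1)=\min(X(r),i+1)$.

*Case 3: $r'<i$ and all the letters of $S$ fix $r'$.* Put $Y=\square$ if $X'=\square$, and otherwise $Y=cX'$ for some $c\in S$. Then $Y(r)=r'$. By Lemma 3.1(2),
$$\mathcal W=\{W\mid W\text{ fixes }i\text{ and }WY\in\mathcal C\}$$
is a family. The induction hypothesis and Lemma 3.4 give an $(i+1,r')$-stable member $X''$ of it. Take $X=X''Y$.

Let $C\in\mathcal C$ with $C\succeq X$. Write $C=C_2\bar Y$, where $\bar Y=\square$ if $Y=\square$, and otherwise $\bar Y=\bar cC_1$ as in (1). Then $\bar Y(r)=r'$ and $C_2\succeq X''$. Factor $C_2=WZ$, with $W$ as long as possible without strong letters.

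We claim that $Z$ fixes $r'$. This is clear if $Z=\square$. Otherwise $Z\bar Y=c'C'$ with $c'$ strong, $C'\in\mathcal C'$ and $C'\succeq X'$. So $C'(r)=r'$ and $c'\in S$, which gives $Z(r')=c'(r')=r'$.

The lowest letter of $X''$, if there is one, moves $r'$ by (b). No letter of $Z$ can cover it, and so $X''\preceq W$. Moreover $W\in\mathcal W$, because $WY\preceq C$. As $C(r)=W(r')$, the stability of $X''$ gives that of $X$.

It remains to check the three conditions. Conditions (a) and (b) hold by construction in each case. For (c), note that $X$ consists, from the bottom, of $X'$, at most one new letter, and possibly $X''$. A nonempty $X''$ starts with an active letter, so the longest block of inactive letters grows by at most one. ∎

### 3.2 Stable Trees

**Proposition 3.6** *The statement $(*_j)$ holds for $1\le j\le n$.*

*Proof.* For $j=1$ any leaf in the family will do. Assume $(*_j)$ with $j<n$, and let $D$ be a family. Call a tree $t$ *absorbed* if there is a context $C_t$ that fixes $j$ and satisfies $t\preceq C_t[u]$ for all trees $u$.

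Suppose first that every member of $D$ is absorbed. If $s,t\in D$ and $\delta(t)=j$, Lemma 3.1(3) applied to $C_tC_s$ gives $\delta(s)\le j$. So the tree given by $(*_j)$ is already $(j+1)$-stable, and it satisfies the required bound.

Otherwise let $t=\sigma(t_1,\dots,t_m)$ be a smallest member of $D$ that is not absorbed, with $m=0$ allowed. Its children are absorbed, and it has two properties.

(i) *Replacing any child of the root by $\square$ gives a letter that moves $j$.* If the letter $c$ obtained from the $a$-th child fixed $j$, then $cC_{t_a}$ would show that $t$ is absorbed.

(ii) *It is not a piece of a side tree of any letter that fixes $j$.* Such a letter would itself show that $t$ is absorbed.

Shrink the children by Lemma 2.1, obtaining $t'\in D$. Property (i) holds for $t'$ because it depends only on the states of the children. Property (ii) holds too. If it failed, Lemma 3.1(2) would give a letter that fixes $j$ and has $t'$ itself as a side tree. We could replace $t'$ there by $t$, which has the same state.

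Enlarge the children of $t'$ by Lemma 3.3, with $F=\{(u_1,\dots,u_m)\mid\sigma(u_1,\dots,u_m)\in D\}$, and call the result $y$. Every tree that covers $t'$ satisfies (ii), and satisfies (i) by Lemma 3.1(2). We deduce that
$$\delta_{j+1}(\bar y)=\delta_{j+1}(y)\quad\text{for every }\bar y\in D\text{ that covers }y. \tag{2}$$
Indeed, either corresponding children have equal states, or both trees have a child of state at least $j$. In the second case both trees have states greater than $j$, by (i).

Next, the state $r=\delta(y)$ is guarded. Suppose that $r'=\delta(C[y])$, that $c$ has a side tree of state at least $j$, and that $c(r')\le j$. Then this side tree and $c[C[y]]$ both have state $j$. Replacing the side tree by $\square$ in $c[C[y]]$ gives a letter that fixes $j$ and has $C[y]$ as a side tree. This contradicts (ii).

Apply Lemma 3.5 with $i=j+1$ to the family $\mathcal C=\{C\mid C[y]\in D\}$, and put $x=X[y]$. A member of $D$ that contains $x$ has the form $C[\bar y]$, where $C\in\mathcal C$, $C\succeq X$ and $\bar y\in D$ covers $y$. By (2) and the stability of $X$, the tree $x$ is $(j+1)$-stable.

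Finally, we bound its depth. A branch of $x$ descends through letters of $X$ to a node $v$, which is the root of a letter or of $y$. It then enters a $j$-short child $z$ of $v$, unless $y$ is a leaf and the branch ends there.

Suppose that $\alpha$ of the letters strictly above $v$ are active. By (c), there are at most $\alpha+(\alpha+1)(n-1)=n\alpha+n-1$ letters above $v$. Each active letter increases $\delta_{j+1}$, so $\alpha+\delta_j(z)\le\delta_{j+1}(x)$. The branch therefore has length at most
$$n\alpha+n+n(\delta_j(z)+2j-2)\le n\big(\delta_{j+1}(x)+2(j+1)-3\big).$$
If the branch ends at $v$, the same bound follows from $\alpha<\delta_{j+1}(x)$. ∎

**Theorem 3.7** *A piecewise testable tree language accepted by a complete deterministic automaton with $n$ states is a $3n(n-1)$-PTTL.*

*Proof.* We may assume that the automaton is minimal. Let $s\equiv_{3n(n-1)}t$, and let $D$ consist of the pieces of $s$ and the pieces of $t$. By $(*_n)$, the family $D$ has an $n$-stable member $x$ of depth at most $n(3n-3)$. It is a piece of one of $s,t$, and hence of both. So $\delta(s)=\delta(x)=\delta(t)$. ∎

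The algorithm of [6], run with parameter $k$, identifies every $k$-PTTL in the limit from positive data [6, Theorem 3.8]. This gives the following consequence.

**Corollary 3.8** *For $n\ge2$, the algorithm of [6] with $k=3n(n-1)$ identifies every piecewise testable tree language whose minimal complete automaton has at most $n$ states.*

**Example 3.9** No polynomial bound holds for the number of nodes of the pieces. Take a binary symbol $f$ and a constant $e$, and let $B_d$ be the complete tree of depth $d$. For $n\ge2$, the language $\{t\mid B_{n-1}\preceq t\}$ has an automaton with $n$ states, which computes the largest $d\le n-1$ with $B_d\preceq t$.

Put $\ell=2^{n-1}$, $U_0=e$ and $U_{d+1}=\big(f(U_d,\square)f(\square,U_d)\big)^\ell[e]$. By induction, $U_d$ avoids $B_{d+1}$. It also contains every tree with at most $\ell$ leaves that avoids $B_{d+1}$, because each inner node of such a tree has a child avoiding $B_d$.

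Thus $U_{n-2}$ and $f(U_{n-2},B_{n-1})$ both contain all the trees with fewer than $2^{n-1}$ leaves, and only the second is in the language. Pieces with $2^{n-1}$ leaves are therefore necessary, and in particular $k\ge n-1$.

## 4 Separation of Regular Tree Languages

In a classification task the target $M$ need not be piecewise testable. It is enough that its generalization avoids the competing class $N$.

**Definition 4.1** Let $L_k(M)=\{t\mid t\equiv_k s\text{ for some }s\in M\}$, the smallest $k$-PTTL containing $M$. The *separation depth* $sep(M,N)$ is the least $k$ with $L_k(M)\cap N=\emptyset$, or $\infty$ if there is none.

Theorem 3.7 bounds the finite values of $sep(M,N)$ when $N$ is the complement of $M$. We now drop that assumption.

### 4.1 Lower Bound

The alphabet has a constant $e$, unary symbols $g$ and $\#$, a binary symbol $f$ and a ternary symbol $h$.

We consider words made of $\#$ and positive integers, called *digits*. An *encoding* of a word $w_1\cdots w_\ell$ is a tree $c_\ell\cdots c_1[e]$ in which
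$$c_i=\#(\square)\ \text{ if }w_i=\#,\qquad c_i=h(\square,g^d(e),g^b(e))\ \text{ if }w_i\text{ is the digit }d.$$
The number $b\ge0$ is arbitrary and is called the *tag* of that position. A *comb* is a tree $f(t_1,f(t_2,\dots f(t_\ell,e)\dots))$ with $\ell\ge1$, whose *teeth* $t_i$ are encodings.

Let $N$ be the regular set of combs whose teeth encode words without two adjacent digits.

Let $W_n$ be the set of words
$$\alpha_1d_1\cdots\alpha_pd_p\ d'_1\beta_1\cdots d'_q\beta_q \tag{3}$$
such that:

- $p,q\ge1$, $n\ge d_1>\dots>d_p$ and $d'_1<\dots<d'_q\le n$;
- all the digits in $\alpha_i$ are smaller than $d_i$, and all those in $\beta_i$ are smaller than $d'_i$.

This set has a nondeterministic automaton with initial states $l_1,\dots,l_n$, a middle state $o$, and final states $r_1,\dots,r_n$. The states $l_d$ and $r_d$ have loops on $\#$ and on the digits smaller than $d$. The digit $d$ leads from $l_d$ to $o$ and to every $l_{d'}$ with $d'<d$. It also leads to $r_d$ from $o$ and from every $r_{d'}$ with $d'<d$.

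Number these states modulo $2n+1$. An encoding is *certified* if its word begins with a digit and has an accepting run in which each digit enters the state named by its tag. Let $M_n$ be the set of combs all of whose teeth are certified.

A deterministic tree automaton with $O(n)$ states accepts $M_n$. On $g^b(e)$ it stores $\min(b,n+1)$ and $b \bmod (2n+1)$, which together take $3n+2$ values. Along a tooth it checks the run named by the tags, using the fact that $\#$ labels only loops. One further state recognizes combs.

**Theorem 4.2** *For every $n\ge2$, $\ 2^n-2\le sep(M_n,N)<\infty$.*

*Proof.* We first prove finiteness. Write $u\sqsubseteq w$ if $u$ results from $w$ by deleting symbols and decreasing digits. For nonempty $u$, the encoding of $u$ with all tags $0$ is a piece of a comb if and only if $u\sqsubseteq w$ for the word $w$ of some tooth. Let $P(w)$ be the set of words $u\sqsubseteq w$ over $\{\#,1,\dots,n\}$ of length at most $2n+1$.

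Take $w$ as in (3), and put $u=d_1\cdots d_p$ and $v=d'_1\cdots d'_q$. By induction on $i$, every occurrence of $u$ in $w$ places its $i$-th digit at or after the displayed $d_i$. Symmetrically, every occurrence of $v$ begins at or before the displayed $d'_1$. Hence $uv\in P(w)$ and $u\#v\notin P(w)$.

If $w'$ has no adjacent digits, however, $uv\in P(w')$ implies $u\#v\in P(w')$. So $P(w)\ne P(w')$.

Suppose now that $s\in M_n$, $t\in N$ and $s\equiv_k t$. Among the teeth of both combs choose one whose word $w$ has $P(w)$ maximal for inclusion. Keep in $w$ one occurrence of each member of $P(w)$, and decrease all larger digits to $n$. The resulting word has length bounded in terms of $n$ alone.

If $k$ is large enough in terms of $n$, the encoding of this word with tags $0$ is also a piece of the other comb. That comb then has a tooth whose word $w'$ satisfies $P(w')\supseteq P(w)$. Maximality gives equality, which we have just excluded. Thus $sep(M_n,N)$ is finite.

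For the lower bound put $k=2^n-3$, and define
$$Z_1=1,\qquad Z_d=Z_{d-1}\ \#\ d\ \#\ Z_{d-1}.$$
The word $Z_n$ has $k+1$ occurrences of $\#$, and between any two equal digits it has a larger one. Deleting any one $\#$ therefore gives a word of $W_n$. The displayed digits of (3) are the successive maxima met when walking away from the deleted position in each direction.

Let $t_0$ encode $Z_n$, and let $t_1,\dots,t_{k+1}$ be certified encodings of the $k+1$ words obtained by one such deletion. Choose all the tags at least $k$. Since $g^b(e)\equiv_k g^{b'}(e)$ for $b,b'\ge k$, the particular tags do not affect the pieces of depth at most $k$.

Let $K$ be the set of pieces of $t_0$ of depth at most $k$. The symbols $\#$ of $t_0$ lie on one branch, so each member of $K$ omits at least one of them. Hence $K$ is also the union of the sets of pieces of depth at most $k$ of $t_1,\dots,t_{k+1}$.

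Let $t\in N$ have $k+1$ teeth equal to $t_0$. Let $s\in M_n$ have as its teeth the list $t_1,\dots,t_{k+1}$ repeated $k+1$ times. Every piece of depth at most $k$ of either comb has the form
$$f(x_1,f(x_2,\dots f(x_\ell,x_{\ell+1})\dots)),\qquad 0\le\ell\le k,\quad x_i\in K.$$
Every such tree embeds in both combs: place $x_i$ in the $i$-th tooth of $t$, and in the $i$-th copy of the list in $s$. Therefore $s\equiv_k t$. ∎

Together with Theorem 3.7, this shows that every piecewise testable separator of $M_n$ and $N$ needs a deterministic automaton with $2^{\Omega(n)}$ states.

### 4.2 Upper Bound

Let $M$ and $N$ now be any languages accepted by nondeterministic automata with disjoint state sets $Q_1$ and $Q_2$, of sizes $n_1$ and $n_2$. Put $n=n_1+n_2$ and $H=2n^3$.

Let $\pi(C)\subseteq Q_1^2\cup Q_2^2$ be the set of pairs $(p,p')$ such that some piece of the context $C$ takes $p$ to $p'$.

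A *type* is a tuple $\tau=(p,p',q,q')\in Q_1^2\times Q_2^2$. A pair of contexts $(C,C')$ *has type* $\tau$ if $C$ takes $p$ to $p'$ and $C'$ takes $q$ to $q'$. We write $E\langle C_v\rangle$ for the result of inserting a context $C_v$ above each node $v$ of a context $E$, including its hole.

**Definition 4.3** A *rule* for $\tau=(p,p',q,q')$ over a set of types $R$ consists of a context $E$ and a type $\tau_v\in R$ for each node $v$ of $E$, such that:

1.- $(p,p')$ and $(q,q')$ belong to $\pi(E)$;

2.- if each $(C_v,C'_v)$ has type $\tau_v$, then $(E\langle C_v\rangle,E\langle C'_v\rangle)$ has type $\tau$.

Let $R_0$ contain all the types, and let $R_{j+1}$ contain those that have a rule over $R_j$. The sequence decreases, so $R_\nu=R_{\nu+1}$ for $\nu=n_1^2n_2^2$.

**Lemma 4.4** *For each $j$, every family of contexts $\mathcal C$ has a member $X$ of depth less than $H^j$ with the following property: if $C,C'\in\mathcal C$ both contain $X$, then all the types of $(C,C')$ belong to $R_j$.*

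*Proof.* For $j=0$ take $X=\square$. To pass from $j$ to $j+1$, choose $E\in\mathcal C$ with $\pi(E)$ maximal for inclusion. By Lemma 2.1, each of its at most $n^2$ pairs has a witness of depth at most $2n-2$. Joining these witnesses by Lemma 2.2, we may assume that $depth(E)<H$.

Visit the nodes $v$ of $E$ in any order. Let $\mathcal C_v$ be the family of contexts whose insertion above $v$, together with the insertions already made, gives a member of $\mathcal C$. Insert above $v$ the member $X_v$ of $\mathcal C_v$ given by the induction hypothesis. The result $X=E\langle X_v\rangle$ belongs to $\mathcal C$ and has at most $H\cdot H^j$ nodes on each branch.

Let $C,C'\in\mathcal C$ contain $X$, and fix two runs showing that $(C,C')$ has type $\tau$. We can write $C=E\langle C_v\rangle$ and $C'=E\langle C'_v\rangle$ with $C_v,C'_v\succeq X_v$. Since $\mathcal C$ is closed under pieces, $C_v$ and $C'_v$ belong to $\mathcal C_v$.

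The two runs assign to $(C_v,C'_v)$ a type $\tau_v$, which lies in $R_j$ by the choice of $X_v$. These types satisfy condition 2 of Definition 4.3. Condition 1 holds because maximality gives $\pi(C)=\pi(C')=\pi(E)$. So $\tau\in R_{j+1}$. ∎

**Lemma 4.5** *For each $\tau\in R_\nu$ there are contexts $E_j^\tau$ and pairs $(C_j^\tau,D_j^\tau)$ of type $\tau$, for all $j\ge0$, such that*
$$E_j^\tau\preceq C_j^\tau\preceq E_{j+1}^\tau\qquad\text{and}\qquad E_j^\tau\preceq D_j^\tau\preceq E_{j+1}^\tau.$$

*Proof.* Fix for each $\tau\in R_\nu$ a rule over $R_\nu$, with context $E^\tau$. Put $E_0^\tau=\square$. By condition 1, there is a pair $(C_0^\tau,D_0^\tau)$ of pieces of $E^\tau$ that has type $\tau$. Define
$$E_{j+1}^\tau=E^\tau\langle E_j^{\tau_v}\rangle,\qquad C_{j+1}^\tau=E^\tau\langle C_j^{\tau_v}\rangle,\qquad D_{j+1}^\tau=E^\tau\langle D_j^{\tau_v}\rangle.$$
The types are correct by condition 2. The inequalities hold for $j=0$, since $E_1^\tau=E^\tau$. They follow for all $j$ because insertion is monotone. ∎

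**Theorem 4.6** *If $sep(M,N)$ is finite, then $sep(M,N)\le(2n^3)^{n_1^2n_2^2}$.*

*Proof.* Suppose that $s\in M$, $t\in N$ and $s\equiv_{H^\nu}t$. Let $b$ be a leaf symbol of $s$. Apply Lemma 4.4 with $j=\nu$ to the family
$$\mathcal C=\{C\mid C[b]\preceq s\text{ or }C[b]\preceq t\}.$$
The tree $X[b]$ has depth less than $H^\nu$, so it is a piece of both $s$ and $t$. Thus $s=C[b]$ and $t=C'[b]$, where $C,C'\in\mathcal C$ contain $X$.

Accepting runs on $s$ and $t$ give $(C,C')$ a type $\tau\in R_\nu$. With the contexts of Lemma 4.5, we have $C_j^\tau[b]\in M$ and $D_j^\tau[b]\in N$ for all $j$.

Let $k$ be arbitrary. The trees $E_j^\tau[b]$ form an ascending chain, so $E_j^\tau[b]\equiv_k E_{j+1}^\tau[b]$ for large $j$. Then the two trees $C_j^\tau[b]$ and $D_j^\tau[b]$ between them are $\equiv_k$-equivalent as well. Hence $sep(M,N)=\infty$. ∎

## 5 Conclusions and Future Work

The depth parameter of $k$-piecewise testable inference can be chosen from the number of states alone, with no dependence on the alphabet. A quadratic value identifies every piecewise testable target. Keeping an arbitrary regular target apart from a second regular language may require an exponential value, and a singly exponential value suffices whenever any value does.

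Neither growth rate is determined exactly. For identification the worst case lies between $n-1$ and $3n(n-1)$, and we do not know whether the linear bound for strings [5] extends to trees. For separation from the fixed language of Theorem 4.2, it lies between $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$. It would also be of interest to adapt stable pieces to the unranked forests of [1].
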